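# Summary statistics of polylogarithmically many traits reveal nearly whole genomes under the coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide association studies (GWAS) publish one regression statistic per trait and single-nucleotide polymorphism (SNP), and withhold the subject-level data. This article shows that, in a standard model of a sequencing study, the published statistics contain almost all of the withheld genotypes. Let $n$ diploid subjects be sampled from the neutral, constant-size coalescent with recombination, with the number of SNPs between $n\,\mathrm{polylog}\,n$ and a power of $n$. Let $\mathrm{polylog}\,n$ conditionally independent Gaussian polygenic traits be analyzed, with any common heritability. From the rounded statistics, positions and genotype counts, a polynomial-time procedure reconstructs all but a vanishing fraction of the genome of all but a vanishing fraction of the subjects. It uses no reference panel and, if singletons are reported, no information about any subject. If SNPs of polylogarithmic count are suppressed and unit-variance noise is added, a subject's own trait values still suffice. Without linkage disequilibrium (LD), order $n$ bits per common SNP would be needed. The proof also shows that the bias-corrected second spectral moment of the LD matrix is at most polylogarithmic in this model. The results are asymptotic, and the logarithmic exponents are large.

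## 1 Introduction

Much of statistical genetics now works from summary statistics. The practice rests on two premises: the statistics retain enough of the data to be useful, and they lose enough of it to be published.

The GWAS heritability (GWASH) estimator of Schwartzman, Schork, Zablocki and Thompson [18] illustrates both. It converts $t$-statistics into correlation scores and estimates heritability from their excess variance. Its other ingredient, the second spectral moment of the LD matrix, is borrowed from an auxiliary sample because the genotypes are private. This raises a basic question: how much of the genotype matrix is lost when a study is reduced to its scores?

We show that, for a sequenced cohort analyzed for several traits, the loss can be almost nothing. Under the coalescent with recombination and a Gaussian polygenic model, with more SNPs than subjects by a polylogarithmic factor, it suffices to release

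$$T=(\log n)^{C}\ \text{ traits, with } O(\log\log n)\text{ bits per statistic.}\tag{1}$$

From such a release, including singletons, positions and genotype counts, nearly every subject's genome can be computed with a vanishing fraction of errors (Theorem 1 and Corollary 1).

The procedure is simple. Correlating the scores across traits gives a coarse estimate of the in-sample LD matrix. That estimate is far too coarse to say directly whether a subject carries a common allele, which requires accuracy $n^{-1/2}$. It is accurate enough, however, to compare two SNPs whose frequencies differ by a polylogarithmic factor. We therefore start from a subject's rarest alleles and climb the frequency spectrum. At each step, two alleles already called, lying on opposite sides of a more common SNP and in strong LD with each other, identify the haplotype between them.

Earlier attacks on GWAS results mostly assume that the target's genome is known, and infer membership or phenotype [9, 11]. Genotypes have been recovered from pairwise LD statistics at small loci by integer programming [19], and from differences between risk models fitted to overlapping samples [17]. The closest result to ours is [6]. It assumes that the whole phenotype matrix is known, and finds full recovery once the effective number of traits exceeds about $0.85n$. Like the general reconstruction attacks of [3, 12], it uses a number of measurements proportional to $n$. We know of no earlier guarantee of genome-wide reconstruction from $o(n)$ bits per SNP.

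Several ingredients are borrowed. The covariance of the scores under the polygenic model is familiar from [16], and estimating inner products by random projections is the Johnson–Lindenstrauss idea. Inferring descent from shared flanking markers is the principle of long-range phasing [14]. Identifying a subject by two overlapping sets, as in Section 5.2, comes from dictionary learning [2].

In what follows we set out the model, explain the barrier at $n$ bits, define the procedure and state its guarantees. All proofs are in the Appendix.

## 2 GWAS

Throughout, $\Lambda=\log n$ and $N=2n$.

### 2.1 The genotypes

There are $\kappa$ independent chromosomes, each a copy of $[0,L]$. Subject $i$ has haplotypes $2i-1$ and $2i$. Each chromosome follows the coalescent with recombination [10], represented by its ancestral recombination graph [7]. Start with $N$ lineages and run time backward.

- Each pair of lineages merges at rate 1.
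- Each lineage splits at rate $\rho L$, at a uniform point of $[0,L]$. Positions to the left are inherited from one parent, and positions to the right from the other.
- Mutations fall on each lineage as a Poisson process of unit intensity in position and time.

Let $\ell_b(z,t)$ be the lineage at time $t$ from which haplotype $b$ inherits position $z$. The nonempty sets $\{b:\ell_b(z,t)=\ell\}$ are the *clades* at $(z,t)$. For fixed $z$ they form Kingman's coalescent. A mutation is carried by the clade on which it falls, and is a SNP if it has between 1 and $N-1$ carriers. Its *age* is the time at which it falls.

SNP $j=1,\dots,m$ has position $z_j$, carrier set $\mathcal C_j$, count $k_j=|\mathcal C_j|$ and frequency $p_j=k_j/N$. The genotype $x_{ij}\in\{0,1,2\}$ is the number of haplotypes of subject $i$ in $\mathcal C_j$, and $\mathbf x_j=(x_{1j},\dots,x_{nj})^T$. On average there are about $2\kappa L\Lambda$ SNPs, and a subject is heterozygous at $2\kappa L$ of them.

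### 2.2 The polygenic model

Let $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^T/n$, $\nu_j=\|\mathbf P\mathbf x_j\|$ and $\mathbf g_j=\mathbf P\mathbf x_j/\nu_j$, with $\mathbf g_j=0$ if $\nu_j=0$. Note that $\nu_j^2\le 2k_j$. The sample LD matrix has entries $r_{jv}=\mathbf g_j^T\mathbf g_v$. The traits are

$$\mathbf y_\alpha=\sqrt{n-1}\sum_{j=1}^m\beta_{j\alpha}\mathbf g_j+\boldsymbol\varepsilon_\alpha,\qquad \alpha=1,\dots,T.$$

Given the genetic data, the $\beta_{j\alpha}\sim N(0,h^2/m)$ and $\varepsilon_{i\alpha}\sim N(0,1-h^2)$ are all independent.

### 2.3 The summary statistics

The correlation score of SNP $j$ for trait $\alpha$ is

$$u_{j\alpha}=\sqrt{n-1}\,\frac{\mathbf g_j^T\mathbf y_\alpha}{\|\mathbf P\mathbf y_\alpha\|}=t_{j\alpha}\sqrt{\frac{n-1}{n-2+t_{j\alpha}^2}},$$

where $t_{j\alpha}$ is the univariate $t$-statistic [18]. The *release* lists every SNP with $k_j\ge k_0$. For each one it gives the position, the numbers of subjects with genotypes 0, 1 and 2, and a row $\tilde{\mathbf u}_j\in\mathbb R^T$. The genotype counts determine $k_j$ and $\nu_j$. The entries of the row are rounded values of $u_{j\alpha}+\xi_{j\alpha}$, where the $\xi_{j\alpha}$ are independent $N(0,\sigma^2)$ variables that may be added for protection.

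A singleton ($k_j=1$) carried by subject $i$ has scores $\sqrt n\,(y_{i\alpha}-\bar y_\alpha)/\|\mathbf P\mathbf y_\alpha\|$. These are the subject's standardized trait values. We call this vector the *key* of subject $i$, allowing the same noise and rounding as above, and we treat it as the row of a singleton.

## 3 Reconstruction one SNP at a time

If the traits are known, each one supplies a linear equation for $\mathbf x_j$. This is the approach of [6]. It cannot succeed with few bits, and without LD no other approach can.

**Proposition 1.** *Suppose, in place of the model above, that the entries $x_{ij}$ are independent and that the traits are independent of them. Suppose that the record for SNP $j$ has $b$ bits and is computed from $\mathbf x_j$, the traits and independent noise. Then the mutual information, in bits, satisfies*

$$\frac1n\sum_{i=1}^n I(x_{ij};\text{release, traits})\le \frac bn .$$

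With independent SNPs, the release (1) therefore says essentially nothing about a typical subject's genotype at a common SNP.

## 4 The bracket procedure

### 4.1 LD from summary statistics

Let $f_{jv}=|\mathcal C_j\cap\mathcal C_v|/k_v$ be the fraction of haplotypes carrying $v$ that also carry $j$. We estimate $r_{jv}$, the overlap $\mathbf x_j^T\mathbf x_v$ and $f_{jv}$ by

$$\hat r_{jv}=\frac{\tilde{\mathbf u}_j^T\tilde{\mathbf u}_v}{T},\qquad \hat o_{jv}=\nu_j\nu_v\hat r_{jv}+\frac{k_jk_v}{n},\qquad \hat f_{jv}=\frac{\hat o_{jv}}{k_v}-p_j .$$

Subtracting $p_j$ removes the contribution of each carrier's other haplotype. A row is *usable* if $\hat r_{jj}\le4$.

### 4.2 Calling a genome

Fix $A,B\ge1$. With a constant $c_0=c_0(A,\rho)$ chosen in Lemma 6, set

$$S=\lceil c_0\log\Lambda\rceil,\quad Q=2^{S+1}\Lambda^3,\quad D=Q\Lambda^{A+2},\quad H=D^{12},\quad k_1=\lceil HQ\Lambda^{B+3}\rceil .$$

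All of these are at most polylogarithmic. A SNP $v$ on the same chromosome as $j$ is a *tag* for $j$ if

$$\frac{p_j}{HQ}\le p_v\le\frac{p_j}{H},\qquad |z_v-z_j|\le\frac{HQ}{p_j}.\tag{2}$$

Two tags $(v,w)$ *flank* $j$ if $z_v<z_j<z_w$.

**Definition 1.** Given a key $s$, the *bracket procedure* makes calls $\hat x_j$ at the released SNPs in order of increasing count.

1. If $j$ is not usable, call 0.
2. Otherwise, if $k_j\le k_1$, call the integer nearest to $\hat o_{js}$. A singleton that serves as the key is itself called 1.
3. Otherwise, say that a flanking pair $(v,w)$ is a *bracket* if $\hat x_v\ge1$, $\hat x_w\ge1$ and $\hat f_{wv}\ge0.8$. Its vote is 1 if $\hat f_{jv}>1/2$ and 0 if not. Call
$$\hat x_j=\text{smallest vote}+\text{largest vote},$$
or 0 if there is no bracket.

The procedure takes $O(m^2T+m^3)$ operations and needs no phased data.

### 4.3 The LD second spectral moment

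Genetic effects bias $\hat r_{jv}$. The bias is controlled by

$$\Delta=\Big\|\sum_{j=1}^m\Big(\mathbf g_j\mathbf g_j^T-\frac{\mathbf P}{n-1}\Big)\Big\|_F^2 .$$

When no $\nu_j$ vanishes, $\Delta=\sum_{j,v}\{r_{jv}^2-1/(n-1)\}$. The bias-corrected second spectral moment of [18] is then $\hat\mu_2=\Delta/m+1/(n-1)$. Bounded spectral moments are an assumption in [18]. Here a bound on the second moment follows from the genealogy.

**Proposition 2.** *Fix $\rho>0$, $\kappa$ and $B$, and let $n\le L\le n^B$. Then $\mathrm E\Delta=O(L\Lambda^{28})$ and $\hat\mu_2=O_P(\Lambda^{28})$.*

Up to logarithms, the effective number of SNPs $m/\hat\mu_2$ is therefore at least of order $L$, as the approximation in [5] suggests.

### 4.4 Asymptotic properties

**Assumption 1.** The model of Section 2 holds with fixed $\rho>0$ and $\kappa\ge1$, and:

- $n\Lambda^C\le L\le n^B$ and $k_0\le\Lambda^B$;
- $T=\lceil\Lambda^C\rceil$, any further traits being ignored;
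- $h^2\in[0,1]$, $\sigma\in[0,1]$, and the rounding errors are at most $\Lambda^{-C}$.

**Theorem 1.** *For every $A,B,\rho,\kappa$ there is a constant $C$ such that the following holds under Assumption 1, for all large $n$. Choose a subject $i^*$ and a position $z^*$ on a given chromosome, independently and uniformly. With probability at least $1-\Lambda^{-A}$, the bracket procedure started from the key of $i^*$ gives*

$$\hat x_j=x_{i^*j}\quad\text{for every released SNP on that chromosome with }|z_j-z^*|\le 1/p_j .$$

The conclusion holds at all released allele frequencies at once. A row with an entry beyond $\pm3\sqrt T$ is not usable, so the statistics may be clipped there. This gives the bit count in (1).

## 5 Practical aspects in the context of GWAS

In each corollary, Assumption 1 holds with $C$ and $n$ large enough.

### 5.1 Reconstruction without outside information

If singletons are reported, the keys are part of the release.

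**Corollary 1.** *Let $k_0=1$ and $\sigma=0$, and run the procedure from each distinct singleton row. It returns at most $n$ genomes. With probability at least $1-\Lambda^{-A}$, all but $n\Lambda^{-A}$ subjects are matched one-to-one to returned genomes with at most $L\Lambda^{-A}$ wrong calls each. Each matched genome comes with its subject's rounded standardized trait values.*

The errors are a vanishing fraction even of the $2\kappa L$ sites at which a subject is expected to be heterozygous.

### 5.2 Suppression of rare SNPs

Theorem 1 already allows rare SNPs to be suppressed, provided the target's trait values are known. Two rare SNPs $v,w$ can also replace the key. In step 2, call the integer nearest to $\min(\hat o_{jv},\hat o_{jw})$.

**Corollary 2.** *Let $\kappa\ge3$. On each of two chromosomes other than the one being reconstructed, choose uniformly a SNP of count in $[k_0,k_1]$ carried by $i^*$. With probability at least $1-\Lambda^{-A}$, both SNPs exist and the conclusion of Theorem 1 holds for the procedure started from this pair.*

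Trying all pairs thus gives, from the release alone, a list of polynomial length that contains a near copy of that chromosome for almost every subject. The list may also contain duplicates and spurious entries.

### 5.3 Published LD matrices

**Corollary 3.** *Suppose that the rows $\tilde{\mathbf u}_j$ are replaced by the in-sample LD matrix, singletons included, with each entry perturbed arbitrarily by at most $\Lambda^{-C}$. With probability at least $1-\Lambda^{-A}$, subject $i^*$ has a singleton and the conclusion of Theorem 1 holds for the procedure started from it.*

## 6 Discussion

In this model, LD reduces the size of a revealing release from order $n$ bits per SNP to polylogarithmically many. Rounding, unit-variance noise and a polylogarithmic count threshold do not prevent reconstruction.

The result does not show that any existing release is vulnerable. The exponent $C$ is large, and finite-sample performance has not been studied. The model assumes a neutral population of constant size, uniform mutation and recombination rates, error-free sequencing, known derived alleles and conditionally independent traits. Releases restricted to common variants are not covered.

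Assumption 1 also makes the effective number of SNPs much larger than $n$, so that the excess variance used by GWASH is small. The largest studies of highly heritable traits lie outside this regime. Whether reconstruction persists there, and how few traits suffice, remain open.

## A Proofs

A quantity is *negligible* if it is $o(n^{-c})$ for every $c$. Implied constants may depend on $A,B,\rho,\kappa$, and $n$ is large. Throughout, $n\le L\le n^B$.

### A.1 Supporting lemmas on the coalescent

We use three standard facts about Kingman's coalescent.

**(F1)** Started from $J$ clades, the expected total length of the branches that subtend exactly $r<J$ of them is $2/r$ [4]. By symmetry, it is shared equally among the $r$-subsets.

**(F2)** Given that there are $J$ clades, their sizes in random order form a uniform composition of $N$ into $J$ positive parts [13].

**(F3)** Let $J_\infty(t)$ be the number of clades when the process starts from infinitely many lineages. Independently of it, take i.i.d. uniform cuts $U_1,U_2,\dots$ and marks $V_1,\dots,V_N$ in $[0,1]$. Grouping the marks not separated by $U_1,\dots,U_{J_\infty(t)-1}$ gives the coalescent of $N$ haplotypes [13, 1].

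The total branch length at a position is a sum of independent exponential variables with rates $(k-1)/2$, $2\le k\le N$. By Jensen's inequality, the number of SNPs in an interval of length $d\ge1$ therefore has $q$-th moment $O((d\Lambda)^q)$ for each fixed $q$. In particular, negligible probabilities remain negligible after a union bound over pairs of SNPs.

**Lemma 1.** *Start the coalescent from $J_0\le N$ lineages. Let $J(t)$ be the number of clades and $Z(t)$ the size of the clade of a given initial lineage.*

*(i) $\mathrm P(J(t)>k)\le e^{-k}$ for integers $k\ge8/t$. The same holds for $J_\infty$.*

*(ii) $\mathrm P(Z(t)>\Lambda^2(J_0t+1))$ is negligible, uniformly in $t$ and $J_0$.*

*(iii) If $J_0=N$ and $p\le1/2$, then $\int_t^\infty \mathrm P(Z(s)\le Np)\,ds\le8p^2/t$.*

*Proof.* (i) The time to reach $k$ clades is a sum of independent exponentials with rates $\binom l2$, $l>k$. Use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. The moment generating function at $k^2/4$ is then at most $e^k$, so the probability is at most $e^{k-k^2t/4}\le e^{-k}$.

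(ii) A given set of $r+1$ lineages coalesces by time $t$ with probability at most $(t^r/r!)\prod_{l=2}^{r+1}\binom l2$. Hence $\mathrm E\binom{Z(t)-1}{r}\le(r+1)(J_0t/2)^r$. Take $r=\lceil\Lambda\rceil$ and use $\binom xr\ge(x/r)^r$. Markov's inequality gives the bound $(r+1)(r/\Lambda^2)^r$.

(iii) By (F2), when there are $J\ge2$ clades, a given one has any particular size with probability at most $(J-1)/(N-1)$. Thus

$$\mathrm P(Z(s)\le Np\mid J(s)=J)\le\sum_{k\le Np}J\,\frac kN\,\frac{J-1}{N-1}\le4p^2\binom J2 .$$

The function $a(t)=\mathrm EJ(t)-1$ satisfies $a'=-\mathrm E\binom{J(t)}2\le-a^2/2$. Therefore $\int_t^\infty\mathrm E\binom{J(s)}2ds=a(t)\le2/t$. $\square$

**Lemma 2.** *Outside an event of negligible probability:*

*(i) every mutation of age $t$ has at most $\Lambda^2(Nt+1)$ carriers;*

*(ii) $\big|\mathbf x_j^T\mathbf x_v-|\mathcal C_j\cap\mathcal C_v|-k_vp_j\big|\le\Lambda\sqrt{k_v}+1$ for all $j,v$;*

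*(iii) $\nu_j^2\ge\min(k_j,N-k_j)/4$ for all $j$.*

*Moreover, $\mathrm P(m<L/2)=O(n^{-2})$.*

*Proof.* (i) Only ages below 1 matter. The expected number of exceptions is at most $\kappa LN$ times the bound in Lemma 1(ii).

(ii) By exchangeability, we may condition on the haplotypes and pair them into subjects uniformly at random. Then $\mathbf x_j^T\mathbf x_v-|\mathcal C_j\cap\mathcal C_v|$ counts the members of $\mathcal C_v$ whose partner lies in $\mathcal C_j$. Its mean is within 1 of $k_vp_j$. Reveal the partners of the members of $\mathcal C_v$ in turn. Switching partners between two pairs changes the count by at most 4, so Azuma's inequality bounds the failure probability by $2e^{-\Lambda^2/32}$.

(iii) For $p_j\le1/4$ we have $\nu_j^2\ge k_j-k_j^2/n\ge k_j/2$, and the case $p_j\ge3/4$ is symmetric. Otherwise, (ii) with $v=j$ gives $\nu_j^2=k_j(1-p_j)+o(N)$.

Finally, by Jensen's inequality a unit interval contains no SNP with probability at most $\prod_{k=2}^N\frac{k-1}{k+1}=\frac2{N(N+1)}$. Apply Markov's inequality to the number of empty unit intervals. $\square$

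Fix an interval $I$ and at most three haplotypes. A lineage is *active* if one of these haplotypes inherits some position of $I$ from it. A *meeting* is a merger of two active lineages. Before the first meeting, each active lineage carries a subinterval of $I$ for a single haplotype.

**Lemma 3.** *For $l=1,2$, the probability of at least $l$ meetings by time $t$ is $O\big(t^l(1+\rho|I|t)^{2l}\big)$.*

*Proof.* The number of active lineages increases only when one of them splits inside the convex hull of the positions of $I$ that it carries. The hull lengths initially sum to at most $3|I|$. A split does not increase the sum, and a meeting adds at most $|I|$.

Until the second meeting, these splits can therefore be obtained by thinning a Poisson process of rate $4\rho|I|$. Let $R$ be 3 plus its count at time $t$. Given this process, meetings occur at rate at most $R^2/2$. The probability is thus at most $\mathrm E(tR^2/2)^l$. $\square$

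### A.2 Proofs of the propositions

*Proof of Proposition 1.* By independence of the entries, the sum over $i$ is at most $I(\mathbf x_j;\text{release}\mid\text{traits})$. Given the traits, the other records are independent of $\mathbf x_j$ and its record. That record has entropy at most $b$. $\square$

*Proof of Proposition 2.* By the triangle inequality we may take $\kappa=1$. For a nonempty proper set $\mathcal C$ of haplotypes, let $\mathbf g$ be its normalized genotype vector and set

$$\Phi^+(\mathcal C)=\mathbf g\mathbf g^T,\qquad\Phi(\mathcal C)=\mathbf g\mathbf g^T-\mathbf P/(n-1).$$

Set both to zero if $\mathcal C$ is the whole sample or violates the inequality in Lemma 2(iii). This changes $\mathrm E\Delta$ negligibly. Define

$$\mathbf F_z=\int_0^\infty\sum_{\text{clades }\mathcal C\text{ at }(z,t)}\Phi(\mathcal C)\,dt .$$

Given the graph, the mutations are Poisson. Up to a negligible term, then,

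$$\mathrm E\Delta\le\mathrm Em+\iint\mathrm E\langle\mathbf F_z,\mathbf F_{z'}\rangle\,dz\,dz'.$$

Since $\mathrm E\|\mathbf F_z\|_F^2=O(\Lambda^2)$, it suffices to show that the integrand is at most $O(\Lambda^{27}/d)$ when $d=|z-z'|\ge1$.

Let $\mathbf M_t$ be the conditional mean of $\mathbf F_z$ given the graph up to time $t$. It depends only on the tree at $z$ up to that time. The matrix $\mathbf M_0$ is permutation invariant, annihilates $\mathbf 1$ and has trace zero, so $\mathbf M_0=0$.

This martingale has finite variation. It jumps only at coalescences at $z$, and each jump $\nabla\mathbf M_t$ has norm $O(\Lambda)$. Call a coalescence *shared* if it is also a coalescence at $z'$. With $\mathbf M'$ the martingale for $z'$, the covariation formula and the symmetry between the two positions give

$$\mathrm E\langle\mathbf F_z,\mathbf F_{z'}\rangle=\mathrm E\sum_{\text{shared}}\langle\nabla\mathbf M_t,\nabla\mathbf M'_t\rangle\le\mathrm E\sum_{\text{shared}}\|\nabla\mathbf M_t\|_F^2.\tag{3}$$

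**Step 1:** $\mathrm E\|\mathbf M_t\|_F^2=O(\Lambda^{18}t)$ for $t\ge n^{-B}$.

We may assume $t\le1$. Put $t'=t+1/N$. Let $J$ be the number of clades at time $t$ and $k_{\max}$ their largest size. By Lemma 1, outside a negligible event, $J\le2\Lambda^2/t'$ and $k_{\max}\le\Lambda^2Nt'$. Consequently $k_{\max}\le2\Lambda^4N/J$ and $1/J\le\Lambda^2t'$.

Define $\mathbf M_t^+$ like $\mathbf M_t$, with $\Phi^+$ in place of $\Phi$. We first bound its operator norm. Take a unit vector $\boldsymbol\theta\perp\mathbf 1$. Give each haplotype $b$ the coordinate $\theta_b$ of its subject, and write $\theta(\mathcal C)=\sum_{b\in\mathcal C}\theta_b$. Then

$$\boldsymbol\theta^T\Phi^+(\mathcal C)\boldsymbol\theta\le\min\Big\{1,\frac{4\theta(\mathcal C)^2}{\min(|\mathcal C|,N-|\mathcal C|)}\Big\},\qquad\frac{\theta(\mathcal C)^2}{|\mathcal C|}\le\sum_{b\in\mathcal C}\theta_b^2 .$$

Here $\sum_b\theta_b^2=2$, and at most one clade has size above $N/2$. So the times before $t$ contribute at most $9t$ to $\boldsymbol\theta^T\mathbf M_t^+\boldsymbol\theta$.

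Let $\mathcal U_r$ be the union of $r$ uniformly chosen current clades, and put $\phi_r=\mathrm E[\theta(\mathcal U_r)^2/|\mathcal U_r|]$. By (F1), the times after $t$ contribute at most $\sum_{r<J}(8/r)(\phi_r+\phi_{J-r})$.

For $r\le\Lambda^6$ we have $\phi_r\le2r/J\le2\Lambda^8t'$. For larger $r$, use Chernoff's bound, which holds for sampling without replacement [8]. It gives $|\mathcal U_r|\ge rN/(2J)$ except with probability $e^{-r/(16\Lambda^4)}$. Also, since $\sum_b\theta_b=0$,

$$\mathrm E\,\theta(\mathcal U_r)^2\le\frac rJ\sum_{\mathcal C}\theta(\mathcal C)^2\le\frac{2rk_{\max}}J .$$

Hence $\phi_r\le5\Lambda^2t'$ for these $r$. Altogether, $\|\mathbf M_t^+\|_{\rm op}=O(\Lambda^9t')$.

The matrix $\mathbf M_t$ is the component of $\mathbf M_t^+$ orthogonal to $\mathbf P$. Thus $\|\mathbf M_t\|_F^2\le\|\mathbf M_t^+\|_{\rm op}\operatorname{tr}\mathbf M_t^+$, and the trace has mean $O(\Lambda)$. This proves the claim for $t\ge1/N$.

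For $t<1/N$, let $R$ be the number of subjects with a haplotype that has coalesced at $z$ by time $t$. Then $\mathrm ER\le N^2t$. The matrix $\mathbf M_t^+$ is invariant under permutations of the other subjects, so it acts as a scalar $\lambda$ on zero-sum vectors supported on them. Take $\lambda=0$ if there are no such nonzero vectors. Then $\mathbf M_t^+-\lambda\mathbf P$ has rank at most $R$, and

$$\|\mathbf M_t\|_F^2\le\|\mathbf M_t^+-\lambda\mathbf P\|_F^2\le R\,\|\mathbf M_t^+\|_{\rm op}^2=O(R\Lambda^{18}/N^2).$$

Taking expectations completes the step.

**Step 2:** Apart from negligible events, and given the tree at $z$, a coalescence at time $t\ge1/d$ is shared with probability $O(\Lambda^8/(d\bar t))$, where $\bar t=\min(t,1)$.

Put $\omega=\Lambda^2/(\rho d)$. We may assume $\omega\le\bar t/2$, since otherwise the bound is trivial. Apply Lemma 1(i) and (ii) at dyadic times. Outside a negligible event, and for all such $t$ at once:

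- there are $O(\Lambda^2/\bar t)$ lineages ancestral at $z'$ at every time after $t-\omega$;
- each lineage of the tree at $z$ at time $t$ has $O(\Lambda^4)$ descendant lineages at time $t-\omega$.

The tree at $z$ evolves autonomously. So, given that tree, all other events of the graph occur at their usual rates.

Take one of the two coalescing lineages and its subtree during $[t-\omega,t]$. For this lineage to be ancestral at $z'$, one of two things must happen. Some path through the subtree may have no split between $z$ and $z'$, which has probability at most $Ne^{-\Lambda^2}$. Otherwise, a lineage ancestral at $z'$ but not at $z$ must merge into the subtree, which has probability $O(\omega\Lambda^6/\bar t)$. This proves the claim.

Now split the sum in (3) into times below $1/d$, dyadic ranges between $1/d$ and 1, and times above 1. The expected sum of all squared jumps up to time $t$ equals $\mathrm E\|\mathbf M_t\|_F^2$. By the two steps, each of the $O(\Lambda)$ ranges contributes $O(\Lambda^{26}/d)$. This proves the bound on $\mathrm E\Delta$. The bound on $\hat\mu_2$ follows from Lemma 2. $\square$

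### A.3 Supporting lemmas for the proof of Theorem 1

Put $\epsilon=1/(100k_1)$ and

$$\mathbf K=\frac{n-1}m\sum_j\mathbf g_j\mathbf g_j^T,\qquad\mathbf V=h^2\mathbf K+(1-h^2)\mathbf P,\qquad\delta=\frac{\|\mathbf K-\mathbf P\|_F^2}{n-1}=\frac{(n-1)\Delta}{m^2}.$$

Given the genetic data, $\mathbf V$ is the covariance of $\mathbf P\mathbf y_\alpha$. A SNP or key $v$ is *good* if

$$\gamma_v^2:=\mathbf g_v^T(\mathbf V-\mathbf P)^2(\mathbf V+\mathbf I)^{-1}\mathbf g_v\le\epsilon^2/100 .$$

**Lemma 4.** *For $C$ large enough, the following hold with probability $1-O(\Lambda^{-A-1})$.*

*(i) All but $L\Lambda^{-C/2}$ SNPs and all but $n\Lambda^{-C/2}$ of the $n$ keys are good.*

*(ii) Every good $v$ that is released or is a key is usable, and $|\hat r_{jv}-r_{jv}|\le\epsilon$ for every usable $j\ne v$.*

*Proof.* By Proposition 2 and Lemma 2, we may assume that $\Delta\le L\Lambda^{A+29}$, $m\ge L/2$ and all $\nu_j>0$. Then $m\delta\le2L\Lambda^{A+29-C}$ and $\delta\le4\Lambda^{A+29-C}$.

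(i) The matrices $\mathbf K,\mathbf V,\mathbf P$ commute, and $h^2\mathbf K\preceq\mathbf V+\mathbf I$. Hence

$$\sum_{\text{SNPs}}\gamma_v^2=\frac{mh^4}{n-1}\operatorname{tr}\big[\mathbf K(\mathbf K-\mathbf P)^2(\mathbf V+\mathbf I)^{-1}\big]\le m\delta .$$

For the keys, $\sum_s\mathbf g_s\mathbf g_s^T=n\mathbf P/(n-1)$, so $\sum_s\gamma_s^2\le n\delta$. Since $1/\epsilon$ is bounded by a power of $\Lambda$ that does not depend on $C$, (i) follows.

(ii) Condition on the genetic data. The variables $\mathbf g_j^T\mathbf y_\alpha+\xi_{j\alpha}$ are centered Gaussian and independent over $\alpha$. Their variances are $\sigma_j^2=\mathbf g_j^T\mathbf V\mathbf g_j+\operatorname{Var}\xi_{j\alpha}$, and their covariances are $c_{jv}=\mathbf g_j^T\mathbf V\mathbf g_v$ for $j\neq v$. Write $c_{jj}=\sigma_j^2$. By Bernstein's inequality, all their empirical second moments are within $\sigma_j\sigma_v\Lambda/\sqrt T$ of $c_{jv}$, outside a negligible event.

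Each $\|\mathbf P\mathbf y_\alpha\|^2/(n-1)$ has mean 1 and variance at most $2(1+\delta)/(n-1)$. All $T$ of them are thus within $n^{-1/4}$ of 1, except with probability $O(Tn^{-1/2})$. Normalization and rounding then move row $j$ by $O((1+\sigma_j)\Lambda^{-C}\sqrt T)$ in norm. For $C$ large we conclude that

$$|\hat r_{jv}-c_{jv}|\le\frac{\epsilon}{100}(1+\sigma_j)(1+\sigma_v)\quad\text{for all }j,v.\tag{4}$$

In particular, every usable $j$ has $\sigma_j^2\le5$. By the Cauchy–Schwarz inequality,

$$|\mathbf g_j^T\mathbf V\mathbf g_v-r_{jv}|=|\mathbf g_j^T(\mathbf V-\mathbf P)\mathbf g_v|\le(1+\mathbf g_j^T\mathbf V\mathbf g_j)^{1/2}\gamma_v.\tag{5}$$

For good $v$, taking $j=v$ in (5) gives $\sigma_v^2\le3$, so $v$ is usable by (4). For usable $j\ne v$, the errors in (4) and (5) sum to less than $\epsilon$. $\square$

The next two lemmas concern only the genotypes. Fix a subject $i$ and a position $z$ at distance at least $2QN$ from both ends of its chromosome. Define the *window* on that chromosome by

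$$\mathcal W(z)=\{j:|z_j-z|\le2Q/p_j\}.$$

The window contains every tag of each of its members, because (2) gives

$$|z_v-z|\le(HQ+2Q)/p_j\le2Q/p_v.\tag{6}$$

For dyadic $\pi\in(k_1/(2N),1/2]$, let *class $\pi$* consist of the $j\in\mathcal W(z)$ with $k_j>k_1$ and $\pi\le p_j<2\pi$. Write $\tau=\pi/H$. There are $O(\Lambda)$ classes, and their values of $\tau$ sum to at most $1/H$.

**Lemma 5 (brackets vote correctly).** *With probability $1-O(\Lambda^{-A-1})$, the following holds for every $j\in\mathcal W(z)$ with $k_j>k_1$. Suppose that $(v,w)$ flank $j$, subject $i$ carries both, and $f_{wv}\ge0.75$. Then exactly one haplotype $a$ of $i$ carries $v$, and*

$$\big|f_{jv}-1\{a\in\mathcal C_j\}\big|\le0.3 .$$

*Proof.* We first exclude old tags. For dyadic $p\le1/2$, the SNPs of the window with $p/2<p_v\le p$ lie in an interval of length $8Q/p$. By Lemma 1(iii), the expected number of them that a given haplotype carries and that are older than $Dp/2$ is at most $128Q/D$. Sum over $p$ and the two haplotypes. Except with probability $O(\Lambda^{-A-1})$, every tag $v$ in the window carried by $i$ has age at most $Dp_v$.

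Fix a class $\pi$, and put $t=2D\tau$ and $I=[z-2Q/\tau,z+2Q/\tau]$. The tags of its members that $i$ carries lie in $I$, have age at most $t$, and have count at least $N\tau/Q$. By Lemma 2(i), each member of the class has age at least $\pi/\Lambda^2-1/N>t$.

Let $a,a'$ be the haplotypes of $i$. Call another haplotype $b$ *irregular* if $\{a,a',b\}$ has at least two meetings for $I$ by time $t$. Since $|I|t=8QD$, Lemma 3 bounds the expected number of irregular haplotypes by $O(N\tau^2Q^4D^6)$. Their number exceeds $0.01N\tau/Q$ with probability $O(\tau Q^5D^6)$.

The same bound covers the probability that $\{a,a'\}$ has a meeting by time $t$. Summed over the classes, these probabilities are $O(Q^5D^6/H)=O(1/D)$. Exclude all these events.

Now take $j,v,w$ as in the statement. Since $\{a,a'\}$ has no meeting, only one of the two, say $a$, carries $v$. Let $b\in\mathcal C_v\cap\mathcal C_w$ be regular and different from $a,a'$. By time $t$, it shares an ancestor with $a$ at $z_v$, and with $a$ or $a'$ at $z_w$.

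Each of these requires a meeting, and there is only one. The two lineages in that meeting each carry an interval for a single haplotype, so both intervals contain $[z_v,z_w]$. Hence $\ell_b(z_j,t)=\ell_a(z_j,t)$. As $j$ is older than $t$, haplotypes $a$ and $b$ agree at $j$. There are at least $0.74k_v-2\ge0.7k_v$ such $b$. $\square$

**Lemma 6 (brackets exist).** *For a suitable $c_0$, the following holds with probability $1-O(\Lambda^{-A-1})$. For each dyadic $\pi$ as above and each haplotype $a$ of $i$, there are SNPs $v,w$ carried by $a$ with $f_{wv}\ge8/9$ that flank every member of class $\pi$. They have frequencies in $[2\tau/Q,\tau]$ and lie within distance $N$ of $z$.*

*Proof.* Fix $\pi$ and $a$. Let $c=1/3200$, and let $\eta=\eta(\rho)\le1$ be a small constant chosen below. For levels $r=1,\dots,S$, put

$$t_r=2^{r-1}\Lambda\tau/Q,\qquad I_r=[z-\eta/t_r,\;z+\eta/t_r].$$

Then $Nt_1\ge\Lambda^{B+4}/2$ and $t_S=\tau/(4\Lambda^2)$. Epoch 1 is $[0,2t_1]$, and epoch $r\ge2$ is $(t_r,2t_r]$.

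Haplotype $b$ has a *breakpoint* at $(y,t)$ if the lineage $\ell_b(y,t-)$ splits at $y$ at time $t$. Its breakpoints have constant intensity $\rho$ in position and time.

Suppose that $\ell_a(z,\cdot)$ merges with a lineage from which $b$ inherits some, but not all, of $I_r$. We then say that $b$ makes an *$r$-partial arrival*. Level $r$ is *clean* if:

- (a) $a$ has no breakpoint in $I_r$ by time $2t_r$;
- (b) the clade of $a$ at $(z,t_r)$ has at least $cNt_r/2$ members;
- (c) there are at most $cNt_r/20$ $r$-partial arrivals by time $2t_r$.

We show that each condition is likely to fail at fewer than $S/4$ levels, using the following bound. Suppose that adapted nonnegative integer variables $G_k$ satisfy $\mathrm P(G_k\ge q\mid\text{past})\le\lambda_k1.8^{-q}$ for all $q\ge1$, with $\sum_k\lambda_k\le S/100$. Then $\mathrm E(e^{G_k/2}\mid\text{past})\le1+11\lambda_k$, so

$$\mathrm P\Big(\sum_kG_k\ge S/4\Big)\le e^{11S/100-S/8}\le e^{-S/100}.\tag{7}$$

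*Condition (a).* Let $G_r$ count the levels $r'\ge r$ such that $a$ has a breakpoint in $I_{r'}$ during epoch $r$. At most $\sum_rG_r$ levels fail. The intervals are nested, so

$$\mathrm P(G_r\ge q\mid\text{past})\le\rho\cdot2t_r\cdot\frac{2\eta}{2^{q-1}t_r}=8\rho\eta\,2^{-q}.$$

Thus (7) applies for small $\eta$.

*Condition (b).* Use (F3). By Lemma 1(i), outside a negligible event, only cuts of index at most $8/t_r$ are present at time $t_r$. For $k\le8/t_1$, let $G_k$ count the levels with $k\le8/t_r$ and $|U_k-V_a|\le ct_r$. Given $V_a$, these variables are independent, and

$$\mathrm P(G_k\ge q\mid V_a)\le4c\min(8/k,t_S)\,2^{-q}.$$

The coefficients sum to at most $32cS=S/100$, so (7) applies. At a level that no $G_k$ counts, all marks within $ct_r$ of $V_a$ belong to the clade of $a$. By Chernoff's bound there are at least $cNt_r/2$ of them, outside a negligible event.

*Condition (c).* Let $Y_r(t)$ be the number of breakpoints in $I_r$ by time $t$, summed over all haplotypes. At time $2t_r$, each summand has mean and variance $4\rho\eta$. The compensators are deterministic, so the covariance of two summands is their expected number of common jumps. Two haplotypes share an ancestor at $(y,t)$ with probability at most $t$, so this number is at most $\rho|I_r|\int_0^{2t_r}t\,dt=4\rho\eta t_r$.

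By Chebyshev's inequality, $Y_r(2t_r)\le8\rho\eta N$ for all $r$, except with probability $O(\sum_rt_r)=O(\tau)$.

Let $Nt_r\zeta_r$ count the $r$-partial arrivals in epoch $r$ that occur while $Y_r\le8\rho\eta N$. A haplotype with $l\ge1$ breakpoints in $I_r$ inherits that interval from at most $2l$ lineages. Each of these merges with $\ell_a(z,\cdot)$ at rate at most 1. Hence $\mathrm E(\zeta_r\mid\text{past})\le32\rho\eta$.

An $r'$-partial arrival is also $r$-partial for every $r\le r'$. So, when the bounds on $Y_r$ hold, failure of (c) at level $r'$ implies

$$\sum_{0\le q<r'}2^{-q}\zeta_{r'-q}>c/20 .$$

This forces $\zeta_{r'-q}>(c/200)1.8^q$ for some $q$. Let $G_r$ count the $q\ge0$ with $\zeta_r>(c/200)1.8^q$. At most $\sum_rG_r$ levels fail. By Markov's inequality, (7) applies with $\lambda_r=11520\rho\eta/c$ once $\eta$ is small enough.

It follows that at least $S/4$ levels are clean, except with probability $3e^{-S/100}+O(\tau)$.

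*Mutations.* Condition on the graph. At each clean level, look for mutations $v$ and $w$ on $\ell_a(z,\cdot)$ in the respective position–time rectangles

$$\Big[z-\frac\eta{t_r},z-\frac\eta{2t_r}\Big]\times\Big(t_r,\frac{3t_r}2\Big],\qquad\Big[z+\frac\eta{2t_r},z+\frac\eta{t_r}\Big]\times\Big(\frac{3t_r}2,2t_r\Big].$$

Both are present with probability $(1-e^{-\eta/4})^2$, independently over the levels. Choose $c_0$ so that the total failure probability is $O(\Lambda^{-A-2}+\tau)$. Summing over $\pi$ and $a$ gives the stated probability.

It remains to check the properties of such a pair. By (a), no material from $I_r$ leaves $\ell_a(z,\cdot)$ before time $2t_r$. A haplotype that makes no $r$-partial arrival therefore joins this lineage on all of $I_r$ at once, or not at all.

Since $w$ is older than $v$, (b) and (c) give

$$|\mathcal C_v\setminus\mathcal C_w|\le cNt_r/20,\qquad k_v,k_w\ge9cNt_r/20 .$$

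Thus $f_{wv}\ge8/9$, and both frequencies are at least $2\tau/Q$. By Lemma 2(i), both are at most $3\Lambda^2t_S\le\tau$.

Finally, a member $j$ of the class has $|z_j-z|\le2Q/(H\tau)<\eta/(2t_S)$, so $z_v<z_j<z_w$. Its distance to $v$ and to $w$ is at most $\eta/t_1+2Q/(H\tau)\le Q/(2\tau)\le HQ/p_j$. Hence (2) holds for both. Also $\eta/t_1\le N$. $\square$

### A.4 Proof of Theorem 1

**Step 1: the exceptional events.** The position $z^*$ is within $2QN$ of an end with probability at most $4QN/L$. Given the data, a SNP $j$ is carried by $i^*$ and lies in $\mathcal W(z^*)$ with probability at most

$$\frac{k_j}n\cdot\frac{4Q}{p_jL}=\frac{8Q}L,$$

whatever its frequency. By Lemma 4(i), for $C$ large and with probability $1-O(\Lambda^{-A-1})$, the key of $i^*$ is good and so is every SNP in the window that $i^*$ carries. Assume this, together with the conclusions of Lemmas 2, 4, 5 and 6.

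For good $v$ and usable $j\ne v$, Lemma 4(ii) gives

$$|\hat o_{jv}-\mathbf x_j^T\mathbf x_v|\le2\epsilon\sqrt{k_jk_v}.\tag{8}$$

If also $k_v\ge\Lambda^4$ and $k_j\le HQk_v$, then (8) and Lemma 2(ii) give

$$|\hat f_{jv}-f_{jv}|\le0.05.\tag{9}$$

**Step 2: induction on the count.** We show that every released $j\in\mathcal W(z^*)$ is called correctly.

If $j$ is not usable, it is not good. Then $i^*$ does not carry it, and the call 0 is correct. If $j$ is usable and $k_j\le k_1$, the call is correct by (8), since $\mathbf x_j^T\mathbf x_s=x_{i^*j}$.

Let $j$ be usable with $k_j>k_1$. Its tags have counts at least $\Lambda^{B+3}$, so they are released. They lie in the window by (6), and have been called correctly by induction. Those with positive calls are carried by $i^*$ and are therefore good. So (9) applies to every estimate used in step 3 of the procedure.

Every bracket thus has $f_{wv}\ge0.75$. By Lemma 5 and (9), its vote is the allele at $j$ of the haplotype of $i^*$ that carries $v$. By Lemma 6 and (9), each haplotype of $i^*$ supplies a bracket, since $8/9-0.05>0.8$. The smallest and largest votes are therefore the two alleles, and their sum is $x_{i^*j}$.

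The window contains all the SNPs named in the theorem, and the total failure probability is $O(\Lambda^{-A-1})$. $\square$

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* The external branch of a haplotype at a given position has length $E$ with $\mathrm P(E\le t)\le Nt$. By Jensen's inequality, the haplotype has no singleton with probability at most $\mathrm Ee^{-LE}\le N/L$.

When $\sigma=0$, all singletons of a subject have the same row, so there are at most $n$ distinct rows. By (4) and (5), different subjects with good keys have different rows.

Apply Theorem 1 with $6A+4$ in place of $A$. Divide each chromosome into equal pieces of length between $1/2$ and 1. If a piece contains a wrong call, the conclusion of the theorem fails at every position in it. The number of SNPs in a piece has second moment $O(\Lambda^2)$.

By the Cauchy–Schwarz inequality, a random subject therefore has $O(L\Lambda^{-3A-1})$ wrong calls on average. Markov's inequality, applied to the wrong calls and then to the exceptional subjects, completes the proof. $\square$

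*Proof of Corollary 2.* Apply Lemma 6 with the smallest $\pi$, and then Markov's inequality over $z$. With probability $1-O(\Lambda^{-A-1})$, half of the positions on each of the two chromosomes lie within $N$ of a SNP of count in $[k_0,k_1]$ carried by $i^*$. There are then at least $L/(4N)$ such SNPs on each.

On the event in Lemma 4(i), the expected number of these that are not good is at most $(k_1/n)L\Lambda^{-C/2}$. By (F1), two given haplotypes share on average at most $k_1^2/N^2$ SNPs of count at most $k_1$ per unit length. Hence the chosen $v$ and $w$ are good and are heterozygous in $i^*$, except with probability $O(\Lambda^{-A-1})$.

The chromosomes are independent and the other subjects are exchangeable. So $v$ and $w$ have another common carrier with probability at most $k_1^2/(n-1)$. Exclude this event.

Then $\min(\mathbf x_j^T\mathbf x_v,\mathbf x_j^T\mathbf x_w)=x_{i^*j}$ unless $j$ is carried both by another carrier of $v$ and by another carrier of $w$. This involves at most $4k_1^2$ pairs of distinct haplotypes, determined independently of the chromosome being reconstructed. The window lies in an interval of length $4QN$. It therefore contains such a SNP of count at most $k_1$ with probability $O(Qk_1^4/N)$.

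By (8), the initial calls are correct, and the induction in A.4 applies unchanged. $\square$

*Proof of Corollary 3.* Take $\hat r_{jv}$ to be the published entries. Every SNP is usable, and $|\hat r_{jv}-r_{jv}|\le\epsilon$ for all pairs. The argument of A.4 applies with every SNP treated as good. A singleton exists with probability at least $1-N/L$, as in the proof of Corollary 1. $\square$

## References

[1] D. J. Aldous. Deterministic and stochastic models for coalescence (aggregation and coagulation): a review of the mean-field theory for probabilists. *Bernoulli*, 5:3–48, 1999.

[2] S. Arora, R. Ge, and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In *COLT*, 2014.

[3] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[4] Y.-X. Fu. Statistical properties of segregating sites. *Theor. Popul. Biol.*, 48:172–197, 1995.

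[5] M. Goddard. Genomic selection: prediction of accuracy and maximisation of long term response. *Genetica*, 136:245–257, 2009.

[6] Genomic privacy risks in GWAS summary statistics. *eLife*, Reviewed Preprint 108844.

[7] R. C. Griffiths and P. Marjoram. An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, pages 257–270. Springer, 1997.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4:e1000167, 2008.

[10] R. R. Hudson. Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.*, 23:183–201, 1983.

[11] H. K. Im, E. R. Gamazon, D. L. Nicolae, and N. J. Cox. On sharing quantitative trait GWAS results in an era of multiple-omics data and the limits of genomic privacy. *Am. J. Hum. Genet.*, 90:591–598, 2012.

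[12] S. P. Kasiviswanathan, M. Rudelson, and A. Smith. The power of linear reconstruction attacks. In *SODA*, 2013.

[13] J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.*, 13:235–248, 1982.

[14] A. Kong et al. Detection of sharing by descent, long-range phasing and haplotype imputation. *Nature Genetics*, 40:1068–1075, 2008.

[15] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[16] Z. Ning, Y. Pawitan, and X. Shen. High-definition likelihood inference of genetic correlations across human complex traits. *Nature Genetics*, 52:859–864, 2020.

[17] B. Paige, J. Bell, A. Bellet, et al. Reconstructing genotypes in private genomic databases from genetic risk scores. *J. Comput. Biol.*, 28:435–451, 2021.

[18] A. Schwartzman, A. J. Schork, R. Zablocki, and W. K. Thompson. A simple, consistent estimator of heritability for genome-wide association studies. Preprint, 2017. Revised version in *Ann. Appl. Stat.*, 13:2509–2538, 2019.

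[19] R. Wang, Y. F. Li, X. Wang, H. Tang, and X. Zhou. Learning your identity and disease from research papers: information leaks in genome wide association study. In *ACM CCS*, 2009.
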